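# A SHORT PROOF OF THE CHUNG–GALE THEOREM ON OPTIMAL STATIONARY PROGRAMS WITH QUADRATIC UTILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chung and Gale proved that the complementary pivot algorithm computes an optimal stationary program for a discounted von Neumann model with concave quadratic utility, provided the technology is δ-productive and utility is bounded above on the stationary programs. We give a simpler proof under the same assumptions. A single consequence of concavity takes the place of the copositive matrix argument.

## 1. INTRODUCTION

The existence of optimal stationary programs under discounting goes back to Sutherland [15] and Koopmans [10]. Hansen and Koopmans [6] approximated such programs by fixed point methods, and Dantzig and Manne [3] found that for linear utility they can be computed exactly by Lemke's algorithm [11]. Chung and Gale [1] extended this to concave quadratic utility, under two assumptions with a direct economic meaning. Related results on the algorithm are due to Evers [5] and Jones [7], [8].

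The point to be proved is that the algorithm cannot run off along a half-line. In [1] this is done by matrix algebra. The matrix $M$ of the problem is shown to be copositive, and the direction of the half-line is placed in the null space of the Hessian of the utility. The equations for the origin and the direction of the half-line are then multiplied crosswise and combined through $M+M^T$. This yields a strict inequality, whose price and quantity terms are finally treated separately. The textbook treatment of copositive problems [2, Sections 3.8 and 4.4] rests on the same computation.

The purpose of this note is to show that all of these steps can be omitted. We compare the utility of any point on the algorithm's path with that of one fixed δ-productive activity. The comparison takes four lines, and it shows that utility would tend to infinity along the half-line. Neither $M$ nor the Hessian appears in the argument. Like [1], we take for granted only the general description of how the algorithm stops, which holds for every matrix and is stated in Section 3.

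The plan of excluding the half-line by contradicting the bound on utility is that of [1]. Comparison with a δ-productive plan is familiar from the theory of the discounted golden rule (see Peleg and Ryder [13] and Khan and Mitra [9]), and testing against a fixed point of reference is a standard device in complementarity theory (see Moré [12]). Our last step is the midpoint proof of a known fact, that a concave function which increases without bound along a half-line does so along all parallel ones (see Rockafellar [14, Section 8]). What we believe to be new is the Lemma of Section 3 and its use in place of copositivity. We have not been able to compare it with the full texts of [5], [7] and [8].

## 2. THE MODEL AND THE COMPETITIVE CONDITIONS

The data are those of [1]: two $m\times n$ matrices $A$ and $B$ with $B\ge 0$, an $m$-vector $b$, a discount factor $0<\delta<1$, and a utility $\omega$ which is concave and differentiable on all of $R^n$. Inequalities between vectors hold coordinatewise, and transposes of vectors are omitted.

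Non-negative vectors $x_0,x_1,\dots$ form a *program* if

$$Ax_{t+1}\le Bx_t+b \qquad (t\ge 0). \tag{2.1}$$

Its *value* is $\sum_t\delta^t\omega(x_t)$, read as the upper limit of the partial sums. Thus the constant sequence $(x)$ is a program, called *stationary*, exactly when $x\ge0$ and $(A-B)x\le b$. It is *optimal* if no program starting from $x$ has greater value.

**Definition.** A stationary program $(x)$ is *competitive* if for some price vector $p\ge0$

$$(A-B)x\le b,\qquad p(A-B)x=pb, \tag{2.2}$$

$$p(A-\delta B)\ge\nabla\omega(x),\qquad p(A-\delta B)x=\nabla\omega(x)x. \tag{2.3}$$

The interest of these conditions lies in the following known result [15], [6], [1]. We include the usual proof, although Section 3 needs it only to call the computed program optimal.

**Theorem 1.** *Every competitive stationary program is optimal.*

*Proof.* Let $(x_t)$ be a program with $x_0=x$, and put $k_t=pB(x_t-x)$. For $t\ge1$, concavity and (2.3) give the first inequality below, and (2.1) and (2.2) give the second:

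$$\omega(x_t)-\omega(x)\le p(A-\delta B)(x_t-x)\le k_{t-1}-\delta k_t .$$

Since $k_0=0$, summation gives

$$\sum_{t=0}^T\delta^t\big(\omega(x_t)-\omega(x)\big)\le-\delta^{T+1}k_T\le\delta^{T+1}pBx,$$

and the last expression tends to zero. ∎

The two assumptions of [1] are δ-productivity and boundedness:

$$(A-\delta B)\bar x\le b\quad\text{for some }\bar x\ge0, \tag{2.4}$$

$$\omega\text{ is bounded above on the stationary programs.} \tag{2.5}$$

We fix one such $\bar x$. Since $B\bar x\ge0$ and $\delta<1$, we have $(A-B)\bar x\le b$, so $(\bar x)$ is itself a stationary program.

## 3. THE CASE OF QUADRATIC UTILITY

Let $\omega(x)=cx-\frac12xDx$ with $D$ symmetric and positive semi-definite. Writing $z=(x,p)$, conditions (2.2) and (2.3) become the linear complementarity problem

$$z\ge0,\qquad w=Mz+q\ge0,\qquad wz=0, \tag{3.1}$$

where

$$M=\begin{pmatrix}D&(A-\delta B)^T\\ B-A&0\end{pmatrix},\qquad q=\begin{pmatrix}-c\\ b\end{pmatrix}.$$

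**Theorem 2 (Chung and Gale).** *Let $\omega$ be concave quadratic and assume (2.4) and (2.5). Then (3.1) has a solution, and the complementary pivot algorithm finds one in finitely many steps. The resulting stationary program is optimal.*

Let $e$ denote a vector of ones of the appropriate length. The algorithm adds $\theta e$ to $w$, where $\theta\ge0$ is an artificial variable. With $w=(v,u)$, it therefore moves among the non-negative solutions $(x,p,\theta)$ of

$$\begin{aligned} v&=p(A-\delta B)-\nabla\omega(x)+\theta e\ \ge0, &\qquad vx&=0,\\ u&=b-(A-B)x+\theta e\ \ge0, &\qquad pu&=0. \end{aligned} \tag{3.2}$$

We use the following standard fact, valid for any $M$ and $q$ ([11], [2, Chapter 4]). With ties broken lexicographically, the algorithm stops after finitely many pivots, either at a solution of (3.1) or at a half-line of solutions of (3.2) of the form

$$(z+\lambda\tilde z,\ \theta+\lambda\tilde\theta),\quad\lambda\ge0,\qquad\text{where }\ \theta>0,\quad \tilde\theta\ge0,\quad 0\ne\tilde z=(\tilde x,\tilde p)\ge0. \tag{3.3}$$

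The second possibility will be excluded by one inequality.

**Lemma.** *If $\bar x$ satisfies (2.4), then every non-negative solution of (3.2) satisfies*

$$\omega(x)-\omega(\bar x)\ \ge\ \theta\,(ez-e\bar x).$$

*Proof.*

$$\begin{aligned}
\omega(x)-\omega(\bar x)&\ge\nabla\omega(x)(x-\bar x) &&\text{(concavity)}\\
&\ge\big(p(A-\delta B)+\theta e\big)(x-\bar x) &&(vx=0\le v\bar x)\\
&\ge p(A-B)x-pb+\theta e(x-\bar x) &&(pBx\ge0\text{ and (2.4)})\\
&=\theta\,(ep+ex-e\bar x) &&(pu=0).\qquad ∎
\end{aligned}$$

*Proof of Theorem 2.* Suppose the algorithm stops at a half-line (3.3). By the Lemma, for all $\lambda\ge0$,

$$\omega(x+\lambda\tilde x)-\omega(\bar x)\ \ge\ (\theta+\lambda\tilde\theta)\,(ez-e\bar x+\lambda\,e\tilde z),$$

and here $\theta>0$ and $e\tilde z>0$. The left side is concave in $\lambda$, so it grows at most linearly. Hence $\tilde\theta=0$, and the same inequality shows that $\omega(x+\lambda\tilde x)\to\infty$.

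Because $\tilde\theta=0$ and $u$ stays non-negative along the half-line, $(A-B)\tilde x\le0$. So $(\bar x+\lambda\tilde x)$ is a stationary program for every $\lambda\ge0$. But $\omega$ is concave on all of $R^n$, so

$$\omega(\bar x+\lambda\tilde x)\ \ge\ \tfrac12\,\omega(x+2\lambda\tilde x)+\tfrac12\,\omega(2\bar x-x)\ \to\ \infty,$$

contrary to (2.5). The algorithm therefore stops at a solution of (3.1), which is optimal by Theorem 1. ∎

**Remark.** For existence alone, Brouwer's theorem can replace the algorithm, by an argument in the manner of Eaves [4]. Suppose (3.1) has no solution, so that every solution of (3.2) has $\theta>0$. For $r>0$ let $S=\{y\ge0: ey\le r\}$, and let $z$ be a fixed point of the map sending $y\in S$ to the point of $S$ nearest to $y-(My+q)$. Then $z$ minimizes the linear function $y\mapsto(Mz+q)y$ on $S$. The minimum is $-\theta r$, where $\theta$ is the least non-negative number with $w=Mz+q+\theta e\ge0$. Thus $0\le wz=\theta(ez-r)\le0$, so $(z,\theta)$ solves (3.2) and $ez=r$. The solutions of (3.2) form a finite union of polyhedra, and $r$ is arbitrary. Hence $ez$ is unbounded on one of them, which then contains a half-line (3.3). This is what the proof above excludes.

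## 4. AN EXAMPLE

A model with one good shows what each assumption does. Take $A=1$, $B=3$ and $b=-2$, so that the stationary programs are those with $x\ge1$. Condition (2.4) holds exactly when $\delta>\frac13$, and we may then take $\bar x=2/(3\delta-1)$.

First let $\omega(x)=-\frac12x^2$, which satisfies (2.5). In (3.2) we have

$$v=(1-3\delta)p+x+\theta,\qquad u=2x-2+\theta .$$

The algorithm begins by raising $p$, with $x=0$ and $\theta=2$. If $\delta\le\frac13$ this goes on forever. Indeed (3.1) has no solution, since $x\ge1$ forces $v>0$. If $\delta>\frac13$, the Lemma forbids an unlimited rise in price at constant utility. The rise in fact ends at $p=\bar x$, and one more pivot gives the solution $x=1$, $p=1/(3\delta-1)$.

Next keep $\delta>\frac13$ and let $\omega(x)=x$, which violates (2.5). This is a variant of an example in [1, Section 2]. Now $v=(1-3\delta)p-1+\theta\ge0$ forces $\theta\ge1$, so again (3.1) has no solution. The points $p=0$, $\theta=1$, $x\ge\frac12$ form a half-line (3.3). Along it the Lemma holds with equality, and utility tends to infinity.

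**Conclusion.** In a δ-productive model with concave quadratic utility, the complementary pivot algorithm can fail only by exhibiting stationary programs of arbitrarily high utility. Concavity is all that is needed to see this. The quadratic form of the utility serves only to make the equations linear.

## REFERENCES

[1] Chung, C.-S. and D. Gale, "A Complementarity Algorithm for Optimal Stationary Programs in Growth Models with Quadratic Utility," Report ORC 81-10, Operations Research Center, University of California, Berkeley (1981).

[2] Cottle, R. W., J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press (1992).

[3] Dantzig, G. B. and A. S. Manne, "A Complementarity Algorithm for an Optimal Capital Path with Invariant Proportions," *Journal of Economic Theory*, Vol. 9, pp. 312–323 (1974).

[4] Eaves, B. C., "On the Basic Theorem of Complementarity," *Mathematical Programming*, Vol. 1, pp. 68–75 (1971).

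[5] Evers, J. J. M., "More with the Lemke Complementarity Algorithm," *Mathematical Programming*, Vol. 15, pp. 214–219 (1978).

[6] Hansen, T. and T. C. Koopmans, "On the Definition and Computation of a Capital Stock Invariant under Optimization," *Journal of Economic Theory*, Vol. 5, pp. 487–523 (1972).

[7] Jones, P. C., "Computing an Optimal Invariant Capital Stock," *SIAM Journal on Algebraic and Discrete Methods*, Vol. 3, pp. 145–150 (1982).

[8] Jones, P. C., "Even More with the Lemke Complementarity Algorithm," *Mathematical Programming*, Vol. 34, pp. 239–242 (1986).

[9] Khan, M. A. and T. Mitra, "On the Existence of a Stationary Optimal Stock for a Multi-sector Economy: A Primal Approach," *Journal of Economic Theory*, Vol. 40, pp. 319–328 (1986).

[10] Koopmans, T. C., "A Model of a Continuing State with Scarce Capital," *Zeitschrift für Nationalökonomie*, Suppl. 1, pp. 11–22 (1971).

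[11] Lemke, C. E., "Bimatrix Equilibrium Points and Mathematical Programming," *Management Science*, Vol. 11, pp. 681–689 (1965).

[12] Moré, J. J., "Coercivity Conditions in Nonlinear Complementarity Problems," *SIAM Review*, Vol. 16, pp. 1–16 (1974).

[13] Peleg, B. and H. Ryder, "The Modified Golden Rule of a Multi-Sector Economy," *Journal of Mathematical Economics*, Vol. 1, pp. 193–198 (1974).

[14] Rockafellar, R. T., *Convex Analysis*, Princeton University Press (1970).

[15] Sutherland, W. R. S., "On Optimal Development in a Multi-Sectoral Economy: The Discounted Case," *Review of Economic Studies*, Vol. 37, pp. 585–589 (1970).
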